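\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}

\begin{document}
\title{A Sharp Computational Threshold for Partition-wise Regression and Classification Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A partition-wise model cuts each of $d$ predictors at some change points and fits a simple submodel in each of the $R$ regions of the resulting grid. This paper determines how many extra change points are needed to fit such a model in polynomial time, for fixed $d\ge2$, bounded signals and unrestricted designs. Let the estimator use $\alpha_j$ times as many change points on predictor $j$ as the target grid, plus at most two. If $\sum_j1/\alpha_j\le1$, a linear programming estimator satisfies an oracle inequality with remainder of order $R\log n/n$ in Gaussian, logistic and probit regression. If $\sum_j1/\alpha_j>1$ and Unique Games is hard, no polynomial-time estimator is uniformly consistent at any sample size polynomial in $R$, even for correctly specified models. It is also shown that least squares with a fixed penalty per region can be minimized in polynomial time within the factor $d^d$ and, under the same hypothesis, within no smaller factor.
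\end{abstract}

\section{Introduction}

Partition-wise models describe a nonlinear relationship by a short list of change points for each predictor, together with a simple submodel for each region of the grid that they form \citep{OF14,CAL16}. Their appeal is that a change point means the same thing everywhere in the data space. The same feature makes them hard to fit, because moving one change point alters a whole slab of regions. \citet{CAL16} select the grid by the minimum description length (MDL) principle and study the consistency of the global minimizer when the true grid is fixed. They search for that minimizer with a particle swarm heuristic. This leaves open what a computable estimator can achieve when there are too many change points for exhaustive search.

For trees in fixed dimension the difficulty does not arise. Optimal trees can be found by dynamic programming and satisfy oracle inequalities \citep{CG21}, and faster greedy methods also have guarantees \citep{DLV20}. These methods do not return a grid of comparable size. The closest results on grids come from combinatorial optimization. \citet{GIK02} approximate within a factor $d$ the least number of axis-parallel hyperplanes that meet a given set of boxes, and \citet{CDKW05} treat the separation of points in the same way. \citet{BGMS12} found the matching integrality gap, and \citet{EGR26} recently showed that the factor $d$ for boxes is hard to improve. In these problems every region must pass a test, whereas a statistical criterion adds up losses over regions. For such sums, \citet{MS05} obtain approximations that enlarge both the number of cuts and the loss by constant factors.

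The aim of this paper is to locate the exact boundary of polynomial-time estimation. Suppose that the number of change points on predictor $j$ may be inflated by the factor $\alpha_j$. For fixed $d$, bounded signals and unrestricted designs, the boundary is
\[
\frac1{\alpha_1}+\dots+\frac1{\alpha_d}=1 .
\]
When the sum is at most one, the rate available with a known grid is attained up to a logarithm. When the sum exceeds one, uniform consistency is out of reach at all polynomial sample sizes, provided Unique Games is hard. With two predictors, for example, doubling the change points on both suffices, while multiplying them by $1.99$ does not.

The main new tool is a rounding inequality that holds on the boundary itself. A union bound, in the spirit of the work above, controls the loss up to the factor $(1-\sum_j1/\alpha_j)^{-1}$, which is infinite there. A comparison with a least-recently-used cache replaces this factor by $2d$. The rounding does not depend on the loss, so it controls the unknown population risk as well as the empirical loss. It also yields the approximation factor $d^d$ for penalized criteria. The lower bounds follow the route from integrality gaps to hardness of \citet{KMTV11} and \citet{EGR26}. Here that route is adapted to a separate budget on each axis, a constant fraction of errors, and instances that are exact partition-wise models.

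Section~\ref{models} sets up the models and Section~\ref{criteria} the fitting criteria. Section~\ref{theory} states the results, Section~\ref{algo} describes the algorithm, and Section~\ref{concl} closes with open questions. All proofs are in the Appendix.

\section{Partition-wise Models for Regression and Classification}
\label{models}

Fix $d\ge2$ and $M\ge1$. The observations $(x_i,y_i)$, $i=1,\dots,n$, with $n\ge2$, are independent copies of $(x,y)$. The design, that is, the law $\mu$ of $x$ on $[0,1]^d$, is arbitrary. For a measurable signal $F\colon[0,1]^d\to[-M,M]$, the response follows one of the models
\[
y\mid x\sim N(F(x),\sigma^2),\qquad
P(y=1\mid x)=\frac{e^{F(x)}}{1+e^{F(x)}},\qquad
P(y=1\mid x)=\Phi(F(x)).
\]
The loss $\ell(y,t)\ge0$ is $(y-t)^2$ in the first model and the negative log-likelihood in the other two. The excess risk is $\cE(f)=E[\ell(y,f(x))-\ell(y,F(x))]$. In all three models,
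\begin{equation}\label{curv}
K^{-1}(t-F(x))^2\le E[\ell(y,t)-\ell(y,F(x))\mid x]\le K(t-F(x))^2,\qquad |t|\le M .
\end{equation}
Here and below, $K$ is a constant that may change from line to line. It never depends on $n$, $\mu$, $F$ or the numbers of change points.

Let $\cL=(l_1,\dots,l_d)$. An \emph{$\cL$-grid} has at most $l_j$ change points on predictor $j$, and hence at most $R(\cL)=\prod_j(l_j+1)$ regions. A change point $k$ separates $x_j\le k$ from $x_j>k$. A \emph{submodel} is an affine function of $x$, with coefficients at most $n$ in absolute value, truncated to $[-M,M]$. Let $\cF_n(\cL)$ consist of the functions that equal a submodel on each region of some $\cL$-grid. All results remain valid if only constant submodels are used throughout.

Fix rational numbers $\alpha_j\ge1$ and put
\[
s(\alpha)=\sum_{j=1}^d\frac1{\alpha_j},\qquad
\cL^\alpha=(\lceil\alpha_1l_1\rceil+1,\dots,\lceil\alpha_dl_d\rceil+1).
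\]
An estimator has \emph{inflation $\alpha$} if, given $\cL$ and the data, it returns a member of $\cF_n(\cL^\alpha)$. Polynomial time always refers to fixed $d$.

\section{Change Point Selection Using Region Costs}
\label{criteria}

Given finitely many candidate change points on each axis, call any possible region a \emph{box}. A cost $c$ on boxes is \emph{superadditive} if $c\ge0$ and $\sum_ic(Q_i)\le c(Q)$ whenever the $Q_i$ are disjoint boxes inside $Q$. For any fixed family of functions $g$, the cost
\begin{equation}\label{cost}
c(Q)=\inf_g\sum_{i:\,x_i\in Q}\ell(y_i,g(x_i))
\end{equation}
is superadditive, since a fit on $Q$ can be reused on each $Q_i$. For a grid $G$, let $c(G)$ be the sum of the costs of its regions and $|G|$ their number. One may minimize $c(G)$ over $\cL$-grids, or minimize
\begin{equation}\label{pen}
c(G)+\lambda|G|
\end{equation}
over all grids. Criterion \eqref{pen} covers the versions of AIC, BIC and MDL that charge every region equally.

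The negative results need a complexity hypothesis. A \emph{unique game} is a bipartite multigraph on $O\cup V$, in which all vertices of $V$ have the same degree, with a permutation $\pi_e$ of $\{1,\dots,k\}$ on each edge. A labeling $\psi$ satisfies the edge $e=(o,v)$ if $\pi_e(\psi(v))=\psi(o)$. The game is \emph{$\eta$-good} if some labeling satisfies all edges at each of at least $(1-\eta)|V|$ vertices of $V$. It is \emph{$\eta$-bad} if no labeling satisfies more than a fraction $\eta$ of the edges.
\begin{quote}
\textbf{(U)} For every $\eta\in(0,1/2)$ there is a $k$ for which no randomized polynomial-time algorithm distinguishes $\eta$-good from $\eta$-bad games with error probability at most $1/3$.
\end{quote}
By \citet{KR08}, (U) follows from the Unique Games Conjecture of \citet{K02} together with $\mathrm{NP}\not\subseteq\mathrm{BPP}$. None of the positive results uses (U).

\section{Large-Sample Theory and Computational Limits}
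\label{theory}

For $s(\alpha)\le1$ define
\[
C_\alpha=\min\Big\{2d,\ \frac1{1-s(\alpha)}\Big\},
\]
with $1/0=\infty$. The first result is deterministic.

\begin{theorem}\label{det}
Suppose $s(\alpha)\le1$. Given $\cL$ and the table of a rational superadditive cost $c$, the algorithm of Section~\ref{algo} returns in polynomial time an $\cL^\alpha$-grid $\hat G$ such that $c(\hat G)\le C_\alpha\,c(G)$ for every $\cL$-grid $G$ on the candidate change points.
\end{theorem}

The estimator $\hat F_\cL$ is defined as follows. The coordinates of the first $\lfloor n/2\rfloor$ observations are the candidate change points. The remaining observations give the cost \eqref{cost}, where $g$ ranges over the set $\Theta$ of submodels whose coefficients are multiples of $1/n$. Each loss value is rounded to a multiple of $1/n$. The algorithm returns a grid $\hat G_\cL$, and the best $g\in\Theta$ is used in each region. Since $|\Theta|\le(2n^2+1)^{d+1}$, this is a polynomial-time estimator with inflation $\alpha$.

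\begin{theorem}\label{main}
Consider any one of the three response models.
\begin{enumerate}
\item[(a)] If $s(\alpha)\le1$, then for every $\epsilon>0$ there is a $K$ such that, for all $n$, $\cL$, $\mu$ and $|F|\le M$,
\begin{equation}\label{oracle}
E\,\cE(\hat F_\cL)\le(C_\alpha+\epsilon)\inf_{f\in\cF_n(\cL)}\cE(f)+K\,\frac{R(\cL)\log n}{n}.
\end{equation}
\item[(b)] If $s(\alpha)>1$ and (U) holds, there is a $c_*>0$ with the following property. For every integer $a\ge1$ and every randomized polynomial-time estimator $\tilde F$ with inflation $\alpha$,
\[
\limsup_{l\to\infty}\ \sup_{\mu,\ F\in\cF_n(\cL)}E\,\cE(\tilde F)\ge c_*,
\qquad\text{where }\cL=(l,\dots,l),\quad n=R(\cL)^a .
\]
\end{enumerate}
\end{theorem}

The remainder in \eqref{oracle} is within a logarithm of the rate $R/n$ for estimating $R$ free coefficients on a known grid. Part (a) needs no lower bound on region sizes, spacings or jumps, and it allows misspecification. Its leading constant can be brought arbitrarily close to one by increasing $\alpha$. The next theorem concerns the penalized criterion.

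\begin{theorem}\label{approx}
\begin{enumerate}
\item[(a)] Given the table of a rational superadditive cost and a rational $\lambda\ge0$, criterion \eqref{pen} can be minimized within the factor $d^d$ in polynomial time.
\item[(b)] Assume (U) and let $\epsilon>0$. No randomized polynomial-time algorithm minimizes \eqref{pen} within the factor $d^d-\epsilon$ on all data sets. This holds when $c$ is the residual sum of squares, or the logistic or probit negative log-likelihood, of unrestricted affine fits, with $\lambda=1$ or $\lambda=\frac{d+1}2\log n$. It also holds for the criterion $\mathrm{MDL}_{\rm bin}$ of \citet{CAL16}, when no minimum span or region size is imposed and $\log0$ is read as $0$.
\end{enumerate}
\end{theorem}

Under (U), the best possible factor for penalized least squares is therefore $4$ for two predictors and $27$ for three. The numbers of change points can also be chosen from the data.

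\begin{corollary}\label{auto}
Let $\alpha=(d,\dots,d)$ and $\epsilon>0$. Let $\hat\cL$ minimize $c(\hat G_\cL)+K_0R(\cL)\log n$ subject to $R(\cL)\le n$, where $K_0$ is a sufficiently large constant. Then $E\,\cE(\hat F_{\hat\cL})$ is bounded by the right side of \eqref{oracle} for every $\cL$, with a larger $K$. If $F\in\cF_n(\cL^0)$, then also $E|\hat G_{\hat\cL}|\le(1+\epsilon)d^dR(\cL^0)$.
\end{corollary}

At least for constant submodels, the need for inflation comes from strong dependence among the predictors.

\begin{proposition}\label{prod}
Suppose the submodels are constant and $\mu$ has a density between $1/\kappa$ and $\kappa$ with respect to a product probability measure. Then the estimator with $\alpha=(1,\dots,1)$ satisfies \eqref{oracle}, with both constants replaced by constants that depend also on $\kappa$.
\end{proposition}

\section{Polynomial-Time Minimization of the Criterion}
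\label{algo}

The algorithm solves a linear program, transforms its marginals, and then fixes the change points one predictor at a time.

\subsection{Linear Relaxation}

The candidates divide an axis into elementary segments $1,\dots,m$. Write $(a,b]$ for the interval formed by segments $a+1,\dots,b$. A partition of the axis is identified with its set of cuts in $\{1,\dots,m-1\}$, and also with the indicator of its intervals. For weights $u$ on intervals or boxes, write $|u|=\sum u$ and $\ip uc=\sum uc$.

A \emph{flow of value $v$} is a nonnegative weighting of the intervals that covers each segment with total weight $v$. At each interior point, the weight that ends there equals the weight that starts there. Hence a flow is a nonnegative combination of partitions, and an integer flow of value $N$ is a sum of $N$ partitions. A flow $u$ of value one is the mean of a random partition with $|u|-1$ cuts on average.

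A \emph{fractional grid} is a nonnegative weighting $w$ of the boxes with two properties. Each elementary cell is covered with total weight one. Also, whenever all sides but one are fixed, $w$ is a flow, of some value, as a function of the remaining side. For an elementary cell $p$, the $j$th \emph{marginal} is
\[
u_j(I)=\sum\big\{w(I_1\times\dots\times I_d):\ I_j=I,\ p_i\in I_i\text{ for all }i\ne j\big\}.
\]
By the second property, the sum does not change when one $p_i$ is moved. So $u_j$ is a flow of value one that does not depend on $p$. The first step is to find a rational solution of the linear program
\begin{equation}\label{lp}
\text{minimize }\ip wc\ \text{ over fractional grids with }|u_j|\le l_j+1\text{ for all }j\text{ and }|w|\le R(\cL).
\end{equation}
Every $\cL$-grid on the candidates is feasible.

\subsection{Inflation of the Marginals}

For a flow $u$ of value one, $U(I)=\sum_{I'\supseteq I}u(I')$ is the probability that $I$ is left uncut. For rational $\theta\in(0,1]$ put
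\begin{equation}\label{distort}
\hat U(I)=\Big(1-\frac{1-U(I)}{\theta}\Big)_+ .
\end{equation}
Define $\hat u$ by inclusion and exclusion,
\[
\hat u(a,b]=\hat U(a,b]-\hat U(a-1,b]-\hat U(a,b+1]+\hat U(a-1,b+1],
\]
where $\hat U=0$ on intervals that leave the axis. Lemma~\ref{cache} shows that $\hat u$ is a flow of value one. The second step applies this map to each $u_j$ with $\theta_j=1/\alpha_j$, and forms $\hat w=\hat u_1\otimes\dots\otimes\hat u_d$.

\subsection{Final Adjustment}

For $j=1,\dots,d$ in turn, replace the $j$th factor of the product by a partition with at most $\lceil\alpha_jl_j\rceil+1$ cuts. Choose the one that minimizes the total cost while the other factors are held fixed. This is a one-dimensional segmentation problem, which dynamic programming solves exactly. After $d$ replacements the product is the grid $\hat G$.

\section{Conclusion}
\label{concl}

For fixed $d$, bounded signals and unrestricted designs, partition-wise models can be estimated in polynomial time at nearly the parametric rate when $\sum_j1/\alpha_j\le1$. Under (U), this condition cannot be relaxed. Several questions remain. The linear program has up to $n^{2d}$ variables, so a faster implementation is needed for large data sets. The leading constant $2d$ is not claimed to be optimal. Finally, the criterion $\mathrm{MDL}_{\rm bin}$ charges different regions differently, and for it only the lower bound $d^d$ is proved here.

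\appendix
\section{Appendix}

\section*{Proof of Theorem~\ref{det}}

Three lemmas precede the proof. The first compares $\hat u$ with \emph{every} subflow of $u$ of value $\theta$. It uses the least-recently-used paging rule \citep{MGST70} as a device of analysis.

\begin{lemma}\label{cache}
Let $u$ be a rational flow of value one. Then $\hat u$ is a flow of value one, $|\hat u|-1\le(|u|-1)/\theta$, and $\hat u(I)>0$ implies $U(I)>1-\theta$. Moreover, for every rational flow $z\le u$ of value $\theta$ and every superadditive cost $c$ on intervals,
\[
\theta\ip{\hat u}c\le2\ip zc .
\]
\end{lemma}

\begin{proof}
Such a flow $z$ exists, for instance $z=\theta u$. Fix any one, and choose $N$ so that $Nu$ and $Nz$ are integral. Put $H=\theta N$. Write $Nz$ as a sum of partitions $S_1,\dots,S_H$, and $N(u-z)$ as a sum of partitions $S_{H+1},\dots,S_N$. Call the indices $1,\dots,N$ \emph{pages}, and call the first $H$ of them \emph{special}.

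\emph{The cache.} Page $i$ is requested at each position in $S_i\cup\{m\}$. Requests are processed in order of position, with ties broken arbitrarily. There are $H$ slots. Initially they hold the special pages and count as used, in some order, at position $0$. A request for a page that is held in a slot uses that slot. Any other request is a \emph{miss}: it uses the least recently used slot, which then holds the new page. Let $\hat S_k$ be the partition that cuts wherever slot $k$ is used.

A run of consecutive requests that names $h$ distinct pages uses exactly $\min(h,H)$ distinct slots. Indeed, as long as some slot is unused in the run, no page requested in the run is overwritten. Until then, a repeated page reuses its slot and a new page takes an unused one. In particular, all slots are used at position $m$.

The requests at positions strictly between $a$ and $b$ form a run that names $N(1-U(a,b])$ pages. Hence the fraction of the $\hat S_k$ that leave $(a,b]$ uncut is exactly $\hat U(a,b]$. By inclusion and exclusion, $\hat u$ is the average of $\hat S_1,\dots,\hat S_H$, and so is a flow of value one. If $\hat u(I)>0$, then $\hat U(I)>0$, which means $U(I)>1-\theta$. Summing the inequality $1-\hat U\le(1-U)/\theta$ over the intervals $(t-1,t+1]$ gives the bound on $|\hat u|-1$.

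\emph{The charging.} Each special page keeps two ledgers. Every interval of every $\hat S_k$ will be entered in one ledger. The entries in a ledger of page $g$ will be disjoint, and each will lie inside an interval of $S_g$.

Let $a_k$ be the position at which slot $k$ was last used. Each special page $g$ has a mark $b_g$, initially $0$. The mark moves to the current position whenever $g$ is requested or receives an entry in its first ledger. A bijection $\gamma$ from slots to special pages is maintained such that
\begin{enumerate}
\item[(i)] if slot $k$ holds a special page, that page is $\gamma(k)$;
\item[(ii)] $b_{\gamma(k)}\le a_k$ for all $k$.
\end{enumerate}
Initially, (i) defines $\gamma$ and (ii) holds. Suppose page $i$ is requested at position $t$ and uses slot $k$. This completes the interval $(a_k,t]$, which costs nothing if it is empty.

If $i$ is not special, enter the interval in the first ledger of $g=\gamma(k)$. By (ii), $S_g$ has no cut strictly inside it, and it is disjoint from the earlier entries of that ledger. Afterwards $b_g=a_k=t$, so (i) and (ii) persist.

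If $i$ is special, enter the interval in the second ledger of $i$. The previous request for $i$, if any, was at a position at most $a_k$. This is clear if slot $k$ holds $i$. On a miss, $i$ was overwritten when its slot was the least recently used, so every slot has been used since that request. The entry thus lies in the interval of $S_i$ that ends at $t$, and no other entry of this ledger does.

It remains to update $\gamma$ when $i$ is special. If slot $k$ holds $i$, then $\gamma(k)=i$ and no change is needed. On a miss, let $k'=\gamma^{-1}(i)$ and exchange $\gamma(k)$ with $\gamma(k')$. By (i), slot $k'$ held no special page, so (i) persists. Slot $k$ was the least recently used, so before the update $b_{\gamma(k)}\le a_k\le a_{k'}$. After the update $b_i=a_k=t$. Hence (ii) persists as well.

By superadditivity, each ledger of page $g$ has total cost at most $c(S_g)$. Therefore $\sum_kc(\hat S_k)\le2\sum_{g\le H}c(S_g)$. Dividing by $N$ completes the proof.
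\end{proof}

\begin{lemma}\label{round}
Let $s(\alpha)\le1$ and let $w$ be a rational fractional grid. Then $\ip{\hat w}c\le C_\alpha\ip wc$ for every superadditive cost $c$.
\end{lemma}

\begin{proof}
Regard $\hat w$ as the mean of a random grid whose partitions are independent across axes. Weighted by $w$, the boxes that contain an elementary cell $p$ form a probability distribution. Under it, the $j$th side contains a given interval $I\ni p_j$ with probability $U_j(I)$. By Lemma~\ref{cache}, this probability exceeds $1-\theta_j$ when $I$ is an interval of the $j$th random partition.

A union bound shows that each region $\hat Q$ of the random grid is contained in boxes of total weight at least $1-s(\alpha)$. Hence
\[
(1-s(\alpha))\sum_{\hat Q}c(\hat Q)\le\sum_Qw(Q)\sum_{\hat Q\subseteq Q}c(\hat Q)\le\ip wc .
\]
This gives the factor $1/(1-s(\alpha))$.

For the factor $2d$, number the axes so that $\theta_1$ is largest. Then $v_0=1-\sum_{j\ge2}\theta_j$ is at least $\max(\theta_1,1/d)$. Condition on the partitions of axes $2,\dots,d$, and let $\hat J$ be a region of the grid that they form. Define
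\[
z_{\hat J}(I)=\sum_{J\supseteq\hat J}w(I\times J).
\]
This is a sum of flows, hence a flow, and $z_{\hat J}\le u_1$. By the same union bound, its value $v$ is at least $v_0$. Apply Lemma~\ref{cache} to $z=(\theta_1/v)z_{\hat J}$ and to the cost $I\mapsto c(I\times\hat J)$. This gives
\[
\sum_I\hat u_1(I)\,c(I\times\hat J)\le\frac2{v_0}\sum_I\sum_{J\supseteq\hat J}w(I\times J)\,c(I\times\hat J).
\]
Sum over $\hat J$ and use $\sum_{\hat J\subseteq J}c(I\times\hat J)\le c(I\times J)$. The conditional expected cost is then at most $(2/v_0)\ip wc\le2d\ip wc$.
\end{proof}

\begin{lemma}\label{splice}
Let $c$ be a superadditive cost on intervals, $k$ an integer, and $u$ a flow of value one with $|u|-1\le k$. Then some partition with at most $k+1$ cuts has cost at most $\ip uc$.
\end{lemma}

\begin{proof}
Among mixtures of partitions with at most $k$ cuts on average, some cheapest one involves at most two partitions, say $S$ and $S'$ with $k_0\le k_1$ cuts. The claim is immediate unless $k_0<k<k_1$ and $c(S')<c(S)$. In that case put $D=k_1-k_0$ and $h=k-k_0$. The weight of $S'$ is at most $h/D$, so
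\[
(1-h/D)\,c(S)+(h/D)\,c(S')\le\ip uc .
\]
For $0<i<D$, let $t_i$ be the first position by which $S'$ has made $i$ more cuts than $S$. Let $t_0=0$ and $t_D=m$. Each interior $t_i$ is a cut of $S'$, and each block $(t_{i-1},t_i]$ contains one more cut of $S'$ than of $S$.

Let $W$ be the union of $h$ cyclically consecutive blocks, starting from a uniformly random block. Use the cuts of $S'$ in $W$ and those of $S$ outside $W$. Also cut at the left end of the starting block, unless that end is $0$. The result has at most $k_0+h+1=k+1$ cuts, and it cuts at every interior boundary of $W$.

The maximal intervals of $W$, weighted by their probabilities, form a flow of value $h/D$. That flow is a combination of partitions, and refining $S'$ by a partition cannot increase its cost. So the expected cost inside $W$ is at most $(h/D)c(S')$. In the same way, the expected cost outside $W$ is at most $(1-h/D)c(S)$. Some outcome is therefore as required.
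\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{det}]
By Lemma~\ref{cache}, $|\hat u_j|-1\le\alpha_jl_j$. With the other factors fixed, the cost of an interval on axis $j$ is a nonnegative combination of superadditive costs. By Lemma~\ref{splice}, no replacement in the final adjustment increases the total cost. Lemma~\ref{round} and the feasibility of $G$ in \eqref{lp} now give
\begin{equation}\label{chain}
c(\hat G)\le\ip{\hat w}c,\qquad\ip{\hat w}c\le C_\alpha\ip wc,\qquad\ip wc\le c(G).
\end{equation}
All three steps of the algorithm take time polynomial in the size of the input.
\end{proof}

\section*{Proof of Theorem~\ref{main}(a)}

\begin{proof}
Fix $f\in\cF_n(\cL)$ and write $R=R(\cL)$. Move each change point $k$ of $f$ down to the largest candidate $k'\le k$, taking $k'=-\infty$ if there is none. Round the coefficients to multiples of $1/n$. This gives a function $f'$ with submodels in $\Theta$, on an $\cL$-grid $G'$ formed by candidates. By exchangeability, $E\,\mu(k'<x_j\le k)\le2/n$. The conditional excess loss is bounded and Lipschitz on $[-M,M]$, and $1+\sum_jl_j\le R$. Hence
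\begin{equation}\label{snap}
E\,\cE(f')\le\cE(f)+KR/n .
\end{equation}

Condition on the candidates, and let $n_1=\lceil n/2\rceil$. For a box $Q$ and $g\in\Theta$, put
\[
Z=1_Q(x)\,[\ell(y,g(x))-\ell(y,F(x))],\qquad e(Q,g)=n_1EZ .
\]
One has $|Z|\le K(1+|y|)\,|g(x)-F(x)|\,1_Q(x)$. With \eqref{curv}, this gives $E|Z|^r\le r!\,K^rEZ$ for $r\ge2$. Fix a small $\eta\in(0,1)$. Apply Bernstein's inequality to the last $n_1$ observations, and take a union bound over the at most $n^{2d}|\Theta|$ pairs $(Q,g)$. With probability at least $1-\eta/n$,
\begin{equation}\label{dev}
\Big|\sum_iZ_i-e(Q,g)\Big|\le\eta\,e(Q,g)+\tau\quad\text{for all }Q,g,\qquad\tau=K\log n .
\end{equation}
Rounding the losses changes each sum by at most one, which is absorbed in $\tau$. Work on this event, and define
\[
c_0(Q)=\min_{g\in\Theta}e(Q,g),\qquad\bar c(Q)=c(Q)-\sum_{i:\,x_i\in Q}\ell(y_i,F(x_i)).
\]
The cost $c_0$ is superadditive by \eqref{curv}, and \eqref{dev} gives $(1-\eta)c_0-\tau\le\bar c\le(1+\eta)c_0+\tau$.

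Each of $\hat G_\cL$, $\hat w$, $w$ and $G'$ covers every observation with weight one. So the first and last inequalities in \eqref{chain} hold with $\bar c$ in place of $c$ and with $G=G'$. Each of the four also has total weight at most $KR$. Applying \eqref{dev} to the fitted submodels gives
\begin{equation}\label{one}
(1-\eta)\,n_1\cE(\hat F_\cL)\le\bar c(\hat G_\cL)+K\tau R .
\end{equation}
Lemma~\ref{round}, applied to the unknown cost $c_0$, gives
\[
\bar c(\hat G_\cL)\le\ip{\hat w}{\bar c}\le(1+\eta)\ip{\hat w}{c_0}+K\tau R\le(1+\eta)C_\alpha\ip w{c_0}+K\tau R .
\]
Moreover,
\[
(1-\eta)\ip w{c_0}\le\ip w{\bar c}+\tau R\le\bar c(G')+\tau R\le(1+\eta)\,n_1\cE(f')+2\tau R .
\]
Together these yield
\begin{equation}\label{two}
\bar c(\hat G_\cL)\le\frac{(1+\eta)^2}{1-\eta}\,C_\alpha\,n_1\cE(f')+K\tau R .
\end{equation}
Combine \eqref{snap}, \eqref{one} and \eqref{two}, and take $\eta$ small. The excess risk is bounded, so the failure of \eqref{dev} contributes at most $K/n$.
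\end{proof}

\section*{Proof of Theorem~\ref{main}(b)}

For $f\colon\mathbb Z_q^k\to[0,1]$, let $f=\sum_Sf_S$ be the Efron--Stein decomposition under the uniform law. Put $\mathrm{Inf}_i^D(f)=\sum_{S\ni i,\,|S|\le D}Ef_S^2$. These influences are convex in $f$, each is at most one, and their sum is at most $D$. The following is a standard consequence of \citet[Theorem 1.14 and Proposition 1.15]{M10}.

\begin{lemma}[Mossel]\label{mossel}
Let $\nu$ be a law on $\mathbb Z_q^d$ with uniform marginals, whose support is connected under changes of one coordinate at a time. For every $m_0>0$ there are $\delta,\xi>0$ and $D$, not depending on $k$, with the following property. If $g_1,\dots,g_d\colon\mathbb Z_q^k\to[0,1]$ have means at least $m_0$ and all $\mathrm{Inf}_i^D(g_j)<\xi$, then $E\prod_jg_j(\omega^j)\ge\delta$ for $(\omega^1,\dots,\omega^d)\sim\nu^{\otimes k}$.
\end{lemma}

In the rest of the lower bounds, boxes are closed subsets of $\mathbb R^d$. A box is \emph{untouched} by a grid if none of its sides contains a change point. The next lemma builds on the gap instance of \citet{BGMS12}, which consists of all boxes with a given sum of side lengths.

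\begin{lemma}\label{gap}
Fix $0<\gamma\le1/10$ and $A\ge1$. There are $\eta,\delta_0>0$ and an integer $q$ with the following property. For each fixed $k$, a unique game can be mapped in polynomial time to an integer $l\ge|V|$ and a law on at most $(\gamma l)^d$ boxes in $[0,ql]^d$, with integer corners and positive side lengths, such that:
\begin{enumerate}
\item[(i)] If the game is $\eta$-good, some $(l,\dots,l)$-grid cuts through the interior of every box, and none of its regions meets two boxes.
\item[(ii)] If the game is $\eta$-bad, $\alpha\in[1/2,A]^d$ and $s(\alpha)\ge(1+\gamma)^4$, then every grid with at most $\alpha_jl$ change points on each axis $j$ leaves the random box untouched with probability at least $\delta_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L=\lceil4/\gamma\rceil$ and take an integer $q\ge\max\{5(2dA)^2,4d/\gamma\}$.

\emph{Types.} A type is a box $T=\prod_jI_j\subseteq[0,qL]^d$ with $I_j=[a_j,a_j+t_j]$, where $a_j$ and $t_j$ are integers, $t_j\ge3$ and $\sum_jt_j=q+d$. Then $t_j<q$. Let $B_j\subset\mathbb Z_q$ be the set of residues of $a_j,\dots,a_j+t_j-1$.

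Define a law $\nu_T$ on $\mathbb Z_q^d$ as follows. First draw a set $J$ of axes. For each $j$, give probability $(t_j-2)/q$ to $\{j\}$ and probability $1/q$ to $\{j,j+1\}$, with indices taken modulo $d$. For $d=2$ the pair thus has probability $2/q$. Given $J$, draw the coordinates independently, uniformly on $B_j$ if $j\in J$ and uniformly on its complement otherwise.

Since $P(j\in J)=t_j/q$, the marginals are uniform. The support is connected through the patterns $\{j\}$, $\{j,j+1\}$, $\{j+1\}$. Every point of the support has its $j$th coordinate in $B_j$ for some $j$.

Let $\delta,\xi,D$ satisfy Lemma~\ref{mossel} for all of the finitely many types, with $m_0=\gamma/(2qL)$. Choose a prime $p$, a map $\phi$ from $\mathbb F_p$ onto the set of types, and an integer $r$ with $p^{-r/2}\le\delta/(2p)$.

\emph{Construction.} Each axis carries one block for every triple $(v,\omega,\zeta)\in V\times\mathbb Z_q^k\times\mathbb F_p^r$. A block is a translate of $[0,qL]$, and consecutive blocks are one unit apart. Let $N$ be the number of blocks on an axis and put $l=N(L+2)$. The blocks fit in $[0,ql]$. The random box is generated in four steps.
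\begin{enumerate}
\item Draw $o\in O$ with probability proportional to its degree. Then draw independent uniform edges $e_j=(o,v_j)$, $j=1,\dots,d$. Each $v_j$ is uniform on $V$.
\item Draw independent uniform $\zeta_1,\dots,\zeta_d\in\mathbb F_p^r$, and let $T=\prod_jI_j=\phi(\zeta_1\cdot\zeta_2)$.
\item Draw $(\omega^1,\dots,\omega^d)\sim\nu_T^{\otimes k}$.
\item Take as $j$th side the copy of $I_j$ in the block $(v_j,\omega^j\circ\pi_{e_j},\zeta_j)$.
\end{enumerate}
The blocks determine $T$, so each product of blocks contains at most one box. There are thus at most $N^d\le(\gamma l)^d$ boxes.

\emph{Proof of (i).} Require $\eta\le1/(qL)$, and let $\psi$ be a labeling as in the definition of an $\eta$-good game. Cut between consecutive blocks. If all edges at $v$ are satisfied, cut the block $(v,\omega,\zeta)$ at the $L$ points $i+1/4$ with $i\equiv\omega_{\psi(v)}\pmod q$. Otherwise cut it at all $qL$ points $i+1/4$. Each axis receives at most $N(1+L+\eta qL)\le l$ cuts.

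Consider a box. If some $v_j$ has an unsatisfied edge, side $j$ is cut. Otherwise $(\omega^j\circ\pi_{e_j})_{\psi(v_j)}=\omega^j_{\psi(o)}$ for all $j$. This residue lies in $B_j$ for some $j$, and then side $j$ is cut. The cuts between blocks separate different boxes.

\emph{Proof of (ii).} Write $\theta_j=1/\alpha_j$ and $s=s(\alpha)\le2d$. For an interval $I\subseteq[0,qL]$ with distinct integer ends, let $f_{v,j,I}(\omega)$ be the fraction of $\zeta$ for which the copy of $I$ in block $(v,\omega,\zeta)$ of axis $j$ contains no cut. Put
\[
g_{o,j,I}(\omega)=E_{e=(o,v)}\,f_{v,j,I}(\omega\circ\pi_e).
\]
Call $o$ \emph{influential} if $\mathrm{Inf}_i^D(g_{o,j,I})\ge\xi$ for some $i,j,I$, and in that case give it such a label $i$. By convexity, at least a fraction $\xi/2$ of its edges satisfy $\mathrm{Inf}^D_{\pi_e^{-1}(i)}(f_{v,j,I})\ge\xi/2$. For each $v$, at most $H=2d(qL)^2D/\xi$ labels have influence at least $\xi/2$ on some $f_{v,j,I}$. Give $v$ one of them at random, if there is any. The expected fraction of satisfied edges is at least $P(o\text{ is influential})\,\xi/(2H)$. If $\eta\le\gamma\xi/(8H)$, it follows that $o$ is influential with probability at most $\gamma/4$.

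Given $o$, choose a block on axis $j$ by drawing a uniform edge $(o,v)$ and uniform $\omega$ and $\zeta$. Let $\kappa_j(o)$ be one plus the expected number of cuts in that block. Then
\[
E\kappa_j(o)\le\alpha_j(L+2)+1\le\alpha_j(L+4)\le(1+\gamma)\alpha_jL .
\]
By Markov's inequality, with probability at least $\gamma/(1+\gamma)\ge\gamma/2$,
\begin{equation}\label{cheap}
\sum_j\theta_j^2\kappa_j(o)/L\le(1+\gamma)^2s .
\end{equation}
So with probability at least $\gamma/4$, the vertex $o$ satisfies \eqref{cheap} and is not influential. Fix such an $o$, and put $h_j=L/((1+\gamma)\kappa_j(o))$. By \eqref{cheap} and the Cauchy--Schwarz inequality,
\[
\sum_jh_j\ge\frac s{(1+\gamma)^3}\ge1+\gamma,\qquad
h_j\ge\frac{\theta_j^2}{(1+\gamma)^3s}\ge\frac1{(2dA)^2}.
\]
By the choice of $q$, the integers $\lfloor qh_j\rfloor-2$ are at least $3$ and their sum is at least $q+d$. As $3d\le q+d$, there are integers $3\le t_j\le qh_j-2$ with $\sum_jt_j=q+d$.

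By Markov's inequality again, the random block on axis $j$ is divided into at most $(1+\gamma)\kappa_j(o)$ pieces with probability at least $\gamma/2$. One piece then has length at least $qh_j$, and its interior contains an interval of length $t_j$ with integer ends. There are at most $qL$ such intervals. So one of them, say $I_j$, satisfies $Eg_{o,j,I_j}\ge m_0$. For the type $T=\prod_jI_j$, Lemma~\ref{mossel} gives
\begin{equation}\label{survive}
E\prod_jg_{o,j,I_j}(\omega^j)\ge\delta\qquad\text{under }\nu_T^{\otimes k}.
\end{equation}

Pick $b\in\mathbb F_p$ with $\phi(b)=T$. For any $\chi_1,\chi_2\colon\mathbb F_p^r\to[0,1]$, expansion in additive characters and Parseval's identity give the inner product bound \citep[cf.][]{CG88}
\[
E\big[1\{\zeta_1\cdot\zeta_2=b\}\,\chi_1(\zeta_1)\chi_2(\zeta_2)\big]\ge p^{-1}E\chi_1\,E\chi_2-p^{-r/2}.
\]
For fixed edges and $\omega^1,\dots,\omega^d$, apply this to the indicators that the first two sides contain no cut. Multiply by the corresponding probabilities for the other sides, and average over the edges and over $\nu_T^{\otimes k}$. By \eqref{survive}, the box is untouched with conditional probability at least $\delta/p-p^{-r/2}\ge\delta/(2p)$ given $o$. This proves (ii) with $\delta_0=\gamma\delta/(8p)$.
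\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{main}(b)]
Choose $\alpha_j'>\alpha_j$ and $\gamma\le1/10$ with $s(\alpha')\ge(1+\gamma)^4$. Apply Lemma~\ref{gap} with $A=\max_j\alpha'_j$, and take $k$ from (U). By using disjoint copies of the game, $l$ may be assumed large. Then $\lceil\alpha_jl\rceil+1\le\alpha_j'l$.

Mark the lower corner, the center and the upper corner of each box, and give them the signal values $0,1,0$. Rescale to the unit cube. Let $\mu$ be the law of a uniformly chosen marked point of the random box. A sample of size $n=R(\cL)^a$ can be simulated in polynomial time. More precisely, the digits that a polynomial-time estimator can read are produced with total variation error at most $1/100$.

Suppose the game is $\eta$-good. Each region of the grid in (i) contains at most two marked points. If it contains two, their first coordinates differ by at least $1/(2ql)$. They are then interpolated by an affine function with coefficients at most $2ql+1\le n$. So the data follow a model with $F\in\cF_n(\cL)$.

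In either case, the three marked points of an untouched box lie in one region. A submodel is monotone along the line through them, so it errs by at least $1/2$ at one of them. By \eqref{curv}, the probability that a fitted grid leaves the random box untouched is at most $K\cE(\tilde F)$.

Set $c_*=\delta_0/(4K)$ and suppose that the conclusion of (b) fails. Run the estimator, compute the probability of an untouched box, and accept if it is below $\delta_0$. By Markov's inequality, a good game is accepted with probability at least $3/4-1/100$. By (ii), a bad game is never accepted. This contradicts (U).

For constant submodels, mark only the two corners, with the values $0$ and $1$.
\end{proof}

\section*{Proof of Theorem~\ref{approx}}

\begin{proof}
(a) Run the algorithm with $\alpha=(d,\dots,d)$ for each of the polynomially many relevant $\cL$, and keep the best result. Let an optimal grid $G$ have exactly $l_j$ change points on axis $j$. The corresponding output has cost at most $2d\,c(G)$ and at most $\prod_j(dl_j+2)\le d^d|G|$ regions. The claim follows because $2d\le d^d$.

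(b) Apply Lemma~\ref{gap} with a small $\gamma$ and $A=d^d\gamma^{1-d}$, and assume that $l$ is large. For each axis $j$ and each $i=1,\dots,\lceil\gamma l\rceil$, add the segment on which $x_j\in[ql+2i,ql+2i+1]$ and all other coordinates equal $-1$. Mark a triple of points on every box and segment as above. Observe each marked point $l^{2d}$ times, with the responses $0,1,0$. Then $\log n=O(\log l)$. Put
\[
R_0=\big((1+3\gamma)l\big)^d,\qquad R_1=\big(dl/(1+\gamma)^4\big)^d .
\]
Say that a grid \emph{passes} if it has fewer than $R_1$ regions and no region contains a whole triple.

If the game is bad, no grid passes. Indeed, let a passing grid have $\alpha_jl$ cuts on axis $j$. The segments force $\alpha_j\ge\gamma$, and $\prod_j\alpha_j<d^d(1+\gamma)^{-4d}$. Hence $\alpha_j\le A$, and the inequality of arithmetic and geometric means gives $s(\alpha)>(1+\gamma)^4$. This remains true after raising to $1/2$ each $\alpha_j$ below $1/2$, because $(1+\gamma)^4<2$. By Lemma~\ref{gap}(ii) some box is untouched, a contradiction.

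If the game is good, add to the grid in Lemma~\ref{gap}(i) the cuts $-1/2$, $ql+2i-1/2$ and $ql+2i+1/4$ on every axis. The result has at most $R_0$ regions, each containing at most two distinct design points. Its cost is zero for each of the three losses, so the minimum of \eqref{pen} is at most $\lambda R_0$. On the other hand, a region that contains a whole triple costs at least $l^{2d}/4>\lambda R_1$, by monotonicity along the line. For small $\gamma$ one has $(d^d-\epsilon)R_0<R_1$. Every $(d^d-\epsilon)$-approximate minimizer therefore passes. Checking whether the output passes distinguishes good from bad games, contrary to (U).

The criterion $\mathrm{MDL}_{\rm bin}$ is the negative log-likelihood plus $|G|\log_2|G|$ plus further nonnegative terms. These terms are $O(\log n)$ for each slab and for each nonempty region, with constants depending only on $d$. The grid just constructed has $O(l)$ slabs and $O((\gamma l)^d+l)$ nonempty regions. Its criterion is thus at most $(1+O(\gamma))\,l^d\log_2l^d$. A grid that does not pass has criterion at least $R_1\log_2l^d$, so the same argument applies. For constant submodels, use pairs in place of triples.
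\end{proof}

\section*{Proofs of Corollary~\ref{auto} and Proposition~\ref{prod}}

\begin{proof}[\bf Proof of Corollary~\ref{auto}]
Always $|\hat G_{\hat\cL}|\le d^dR(\hat\cL)\le d^dn$. Both claims are therefore trivial for a comparison vector with $R(\cL)>n$. Otherwise put $\lambda=K_0\log n$. The event \eqref{dev} does not depend on $\cL$. On it, use \eqref{one} for $\hat\cL$, then the definition of $\hat\cL$, and then \eqref{two} for $\cL$. This gives
\[
(1-\eta)n_1\cE(\hat F_{\hat\cL})+(\lambda-K\tau)R(\hat\cL)\le\frac{(1+\eta)^2}{1-\eta}C_\alpha n_1\cE(f')+(\lambda+K\tau)R(\cL).
\]
If $\lambda\ge K\tau$, the risk bound follows from \eqref{snap}. For the second claim take $f=F$, so that $n_1E\,\cE(f')\le KR(\cL^0)$. Then
\[
ER(\hat\cL)\le\frac{\lambda+K\tau}{\lambda-K\tau}R(\cL^0)+\eta .
\]
Choose $\eta$ small and then $K_0$ large.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prod}]
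Here $\hat u_j=u_j$. The proof of Theorem~\ref{main}(a) used $s(\alpha)\le1$ only to compare $\ip{\hat w}{c_0}$ with $\ip w{c_0}$. That comparison is now made one axis at a time, as in tensor clustering \citep{JSB09}.

Let $\nu$ be the product measure. Let $F_{j,I}$ be the $\nu$-average of $F$ over $x_j\in I$ with the other coordinates fixed. For $Q=\prod_jI_j$ put
\[
v(Q)=\min_t\int_Q(F-t)^2d\nu,\qquad v_j(Q)=\int_Q(F-F_{j,I_j})^2d\nu .
\]
Then $v_j\le v$, and $v\le\sum_jv_j$ by the Efron--Stein inequality. For fixed $I_j$, the function $v_j$ is additive in the other sides. So $\ip w{v_j}$ depends on $w$ only through $u_j$, and
\[
\ip{\hat w}v\le\sum_j\ip{\hat w}{v_j}=\sum_j\ip w{v_j}\le d\ip wv .
\]
One may assume $n\ge M$. By \eqref{curv} and the density bounds,
\[
K^{-1}n_1v(Q)\le c_0(Q)\le Kn_1\big(v(Q)+\mu(Q)/n^2\big).
\]
Hence $\ip{\hat w}{c_0}\le K\ip w{c_0}+K$, and the rest of the proof is unchanged.
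\end{proof}

\end{document}
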